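# Short Proofs of Privacy and Utility for Differentially Private Implicit Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

DPIMF (Ran et al., 2026) trains a cross-silo recommender by adding Laplace noise to the coefficients of a quadratic loss. Its two main guarantees are pure $\varepsilon$-differential privacy and a theorem giving four excess-risk bounds. We give a short, self-contained analysis of both. Privacy of the private update, importance sampling included, follows from one density inequality, with no amplification or composition theorem. The utility theorem cannot be proved as printed: each of its four inequalities has a one-dimensional counterexample at every $\varepsilon>0$. We prove a corrected version from a single identity. It accounts for spectral truncation, regularizer noise and sampling, and it gives the four printed bounds under explicit conditions, with the first measured in the loss that its strategy perturbs.

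## 1. Introduction

In cross-silo recommendation, several organizations learn a common model while keeping their users' interactions private. For implicit feedback, Ran et al. (2026) propose DPIMF. For each item, it samples the observed interactions, adds noise to the coefficients of the loss, raises the small eigenvalues of the noisy quadratic form, and minimizes the result over a ball.

Their analysis proceeds component by component. The privacy theorem (their Theorem 2) uses three sensitivity calculations, a product of density ratios and parallel composition, and sampling has a separate amplification theorem. The utility theorem (their Theorem 4) uses two lemmas and a calculation for each of four strategies. These calculations omit the effects of truncation, sampling and the noise in the regularizer.

We treat the components together. Adding a record translates one Laplace vector by a random amount, which settles privacy. For utility, a single number, the negative part of the least eigenvalue of the noise matrix, controls the matrix noise, the regularizer noise and the truncation. Our results are the following.

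- We prove the privacy theorem in one paragraph (Theorem 1). Its scope is that of the complete proof by Ran et al., namely one run of their Algorithm 2 with fixed input profiles.
- We bound the excess risk of all four strategies with no auxiliary lemma (Theorem 2), and recover the printed constants by substitution (Corollary 1).
- We show that the printed utility theorem needs correction (Proposition 1). This is why Corollary 1 has conditions that the original statement lacks.

Sections 2 and 3 set out the problem and the mechanisms. Section 4 gives the analysis, Section 5 discusses earlier work, and Section 6 concludes. The appendices contain the remaining proofs.

## 2. Preliminaries and Problem Formulation

### 2.1. Implicit Matrix Factorization

Let $U$ be a set of $n$ users with profiles $p_u\in\mathbb R^d$, and let $U_i\subseteq U$ be the users who interacted with item $i$. Fix $\alpha_0\in[0,1]$ and $\lambda>0$. Put $N=\lambda^{-1/2}$ and $c=\max_{u,j}|p_{uj}|>0$. For $V\subseteq U$, write $G_V=\sum_{u\in V}p_up_u^\top$. The loss of item $i$ with negative set $V$ is

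$$\sum_{u\in U_i}(p_u^\top q-1)^2+\alpha_0\sum_{u\in V}(p_u^\top q)^2+\lambda\big(|U_i|+\alpha_0|V|\big)\|q\|_2^2. \tag{1}$$

The *original loss* $L^O$ has $V=U$, and the *complementary loss* $L$ has $V=U\setminus U_i$. In the utility analysis we leave out the case $\alpha_0=0$, $U_i=\emptyset$, where both losses vanish identically.

### 2.2. Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding an interaction $(u,i)$. A mechanism is $\varepsilon$-DP if the probability of every output event changes by a factor of at most $e^\varepsilon$ between neighbors (Dwork et al., 2006). The law $\mathrm{Lap}(s)$ has density $e^{-|x|/s}/(2s)$. It is symmetric, with mean absolute value $s$ and variance $2s^2$.

### 2.3. Problem Formulation

We study one private update of all item profiles. The user set, the item set and the input profiles are fixed and do not change between neighbors. The update of user profiles is symmetric. If the output for an item is $\bar q$, its *excess risk* in a loss $F$ is $\mathbb E F(\bar q)-\min_{\mathbb R^d}F$.

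## 3. DPIMF in Additive Form

### 3.1. Coefficients

Up to a constant, Eq. (1) equals $q^\top Aq-h^\top q$, where $A=G+\lambda mI_d$ and

$$(h,G,m)=(0,\ \alpha_0G_U,\ \alpha_0n)+\sum_{u\in U_i}x_u,\qquad x_u=(2p_u,\ a\,p_up_u^\top,\ a). \tag{2}$$

Here $a=1$ for $L^O$ and $a=1-\alpha_0$ for $L$.

### 3.2. Private Objective and Spectral Truncation

The mechanism adds noise $(b,B,\eta)$ to $(h,G,m)$. The noise entries are independent Laplace variables, with scales $s_1,s_2,s_3$ in the three blocks. In the *mirrored* version, only the upper triangle of the matrix block is stored and perturbed, and it is then reflected. For a budget split $\beta_1+\beta_2+\beta_3=1$ with positive terms, the four strategies are as follows.

| Strategy | Loss | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|
| $\mathcal M_1$ (strawman) | $L^O$ | $\frac{(cd+1)^2}{\varepsilon}$ | $\frac{(cd+1)^2}{\varepsilon}$ | $\frac{(cd+1)^2}{\varepsilon}$ |
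| $\mathcal M_2$ | $L$ | $\frac{2cd}{\beta_1\varepsilon}$ | $\frac{ac^2d^2}{\beta_2\varepsilon}$ | $\frac{a}{\beta_3\varepsilon}$ |
| $\mathcal M_3$ (mirrored) | $L$ | $\frac{2cd}{\beta_1\varepsilon}$ | $\frac{ac^2d(d+1)}{2\beta_2\varepsilon}$ | $\frac{a}{\beta_3\varepsilon}$ |
| $\mathcal M_4$ ($\alpha_0=1$, sampled) | $L$ | $\frac{2cd}{\varepsilon}$ | $0$ | $0$ |

Let $\|x\|_s$ be the $\ell_1$ norm of a coefficient list after each entry is divided by its noise scale. Blocks of scale zero do not depend on the interactions and are omitted. Since $|p_{uj}|\le c$, counting entries gives

$$\varepsilon_u:=\|x_u\|_s\le\varepsilon .$$

All our upper bounds also hold for smaller scales that satisfy this inequality, such as those given by the exact sensitivities.

Put $Z=\tfrac12(B+B^\top)+\lambda\eta I_d$. *Spectral truncation* forms $M'$ from $A+Z$ by raising every eigenvalue below a small floor $\xi$ to $\xi$. For utility, we take "small" to mean $0\le\xi\le\lambda m$; any $\xi\in[0,\lambda\alpha_0n]$ qualifies. Our results also hold without truncation, that is, with $M'=A+Z$. The output $\bar q$ minimizes

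$$\bar l(q)=q^\top M'q-(h+b)^\top q\qquad\text{over }\|q\|_2\le N.$$

### 3.3. Importance Sampling

Each interaction $(u,i)$ receives an independent variable $\theta_{ui}$, equal to $w_u\ge1$ with probability $1/w_u$ and to $0$ otherwise. It has mean $1$ and variance $w_u-1$. Before noise is added, $x_u$ in Eq. (2) is replaced by

$$X_{ui}=(2\theta_{ui}p_u,\ a\,\theta_{ui}p_up_u^\top,\ a).$$

The weights are fixed independently of the interactions. They are *admissible* if

$$\mathbb E\,e^{\varepsilon_u\theta_{ui}}=1+\frac{e^{w_u\varepsilon_u}-1}{w_u}\le e^\varepsilon. \tag{3}$$

This is the constraint in Problem 1 of Ran et al., whose sampler takes the largest admissible weights. They give no formula for the privacy loss profile. We use the profile of the weighted Laplace sum, $\phi(w,u)=w\varepsilon_u$ (Fay et al., 2023, Section 3.3). Weights feasible for any larger profile are also admissible.

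Strategies $\mathcal M_1,\mathcal M_2,\mathcal M_3$ have $w_u=1$, which is admissible. The full-fledged DPIMF (their Algorithm 2) is $\mathcal M_3$ with truncation and sampling. In what follows, $A$ and $h$ always denote the unsampled coefficients.

## 4. Theoretical Analysis

### 4.1. Privacy Analysis

*Theorem 1.* With admissible weights, the item profile matrix released by the full-fledged DPIMF is $\varepsilon$-DP. The same holds for $\mathcal M_1,\dots,\mathcal M_4$.

*Proof:* Let $D=D'\cup\{(u,i)\}$. Stack the noisy coefficients of all items, at all parties, into one vector, and condition on the sampling variables of the records in $D'$. Under $D'$ the vector has density $f(y)\propto e^{-\|y-\mu\|_s}$ for some $\mu$. Under $D$ it has density $\mathbb Ef(y-X)$, where $X$ is $X_{ui}$ padded with zeros. We have $\|X\|_s=\rho\,\varepsilon_u\theta_{ui}+(1-\rho)\varepsilon_u$, where $\rho\in[0,1]$ is the share of $\|x_u\|_s$ in the first two blocks. The triangle inequality, convexity of the exponential and Eq. (3) give

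$$e^{-\varepsilon}\le e^{-\mathbb E\|X\|_s}\le\mathbb Ee^{-\|X\|_s}\le\frac{\mathbb Ef(y-X)}{f(y)}\le\mathbb Ee^{\|X\|_s}\le\rho\,\mathbb Ee^{\varepsilon_u\theta_{ui}}+(1-\rho)e^{\varepsilon_u}\le e^\varepsilon .$$

The output is a fixed function of $y$. Multiply by $f(y)$, integrate over the preimage of an output event, and average out the conditioning. ∎

**Remark.** If $k$ updates each use fixed or previously released profiles, their likelihood ratios multiply, which gives $k\varepsilon$-DP. The proof sketch of Ran et al. also asserts that an item update and a user update together cost only $\varepsilon$. Their complete proof does not address this assertion, and it fails in general (App. C).

### 4.2. Utility Analysis

Let $R_k$ be the excess risk of $\mathcal M_k$ in the loss that it perturbs, which is $L^O$ for $k=1$ and $L$ otherwise.

*Theorem 2.* Let $\Phi=\max_u(w_u-1)\varepsilon_u$. For every dataset and every item,

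$$R_k\le\sqrt{2d}\,Ns_1+\tfrac54\,dN^2s_2+\tfrac58\,s_3\qquad(k=1,2,3), \tag{4}$$

$$R_4\le\big(\sqrt2+\tfrac14\Phi\big)\sqrt d\,Ns_1. \tag{5}$$

*Proof:* See App. A. ∎

Neither bound depends on the number of interactions. For comparison, the four bounds printed in Theorem 4 of Ran et al. can be written, with the scales in the table, as

$$\gamma_1=\big(2\sqrt{2d}\,N+\sqrt2\,dN^2\big)\frac{c(d+1)^2}{\varepsilon},$$

$$\gamma_k=2\sqrt{2d}\,Ns_1+\frac{\sqrt2\,dN^2s_2}{c}\quad(k=2,3),\qquad\gamma_4=2\sqrt{2d}\,Ns_1 .$$

*Corollary 1.* We have $R_k\le\gamma_k$ in each of the following cases:

1. $k=1$, $d^{-2}\le c\le1$ and $\lambda\le5d$.
2. $k\in\{2,3\}$, $c\le1$ and $(1-\alpha_0)\beta_1\le4\beta_3\,cNd^{3/2}$.
3. $k=4$ and $\Phi\le4\sqrt2$. This holds without sampling, and for admissible weights with $\max_uw_u(e^\varepsilon-1)\le285$.

*Proof:* See App. B. ∎

The experiments of Ran et al. use $d\ge8$, $\lambda\le1$ and $\beta_1=\beta_3$. With these parameters, the first two cases apply whenever $1/64\le c\le1$. Without any conditions, the printed bounds do not hold.

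*Proposition 1.* For every $\varepsilon>0$ and $k\in\{1,2,3,4\}$, there is an instance with $d=1$ and $c\le N$ on which the excess risk of $\mathcal M_k$ in $L$ exceeds $\gamma_k$.

*Proof:* See App. C. ∎

The counterexamples correspond to four steps in their Appendix I:

- The strawman is treated as a perturbation of $L$, although it perturbs $L^O$.
- The term containing $\eta$ is dropped.
- The factor $c^2$ in the quadratic sensitivity is replaced by $c$.
- The variance due to sampling is omitted.

The last counterexample also shows that the coefficient $1/4$ in Eq. (5) cannot be lowered.

## 5. Related Work

The mechanisms and the guarantees examined here are due to Ran et al. (2026). Adding Laplace noise to polynomial coefficients is the functional mechanism of Zhang et al. (2012). Wang (2018) analyzes noisy sufficient statistics for ridge regression, and Chien et al. (2021) clip the eigenvalues of noisy Gram matrices in private alternating least squares.

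Poisson importance sampling, its amplification theorem and the constraint in Eq. (3) appear in Fay et al. (2023, Theorem 6 and Problem 7). They also compute the variance of the sampled Laplace sum, and observe that weighted sampling mainly improves efficiency and not the privacy-utility trade-off. Bounding privacy loss by an exponential moment of a shift is a known idea; see Ding (2022, Theorem 2). Our proof of Theorem 1 applies it to the whole DPIMF coefficient vector.

Comparing the true and perturbed objectives at their minimizers is standard (Chaudhuri et al., 2011; Kifer et al., 2012). Ran et al. start from the same comparison and use the same second-moment estimate for $b$. What we add is the one-sided matrix bound in Eq. (7), the sampling estimate in Eq. (5), and the counterexamples. None of our proofs relies on a theorem from the cited papers.

## 6. Conclusion

One density inequality proves the privacy of a DPIMF update, and one identity bounds the excess risk of all four strategies. The printed utility bounds hold under the conditions of Corollary 1, with the strawman measured in its own loss. They are false in general, and Theorem 2 replaces them.

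## Impact Statement

This work is theoretical. Its guarantees concern one update with fixed input profiles. A deployment must also account for repeated updates and for input profiles computed from private data.

## A. Proof of Theorem 2

*Proof:* Let $q^*=A^{-1}h/2$ be the true minimizer, and put $t_u=p_u^\top q^*$. Since $A\succeq G_{U_i}+\lambda|U_i|I_d$ and $q^{*\top}Aq^*=\sum_{u\in U_i}t_u$,

$$\lambda|U_i|\,\|q^*\|_2^2\le\sum_{u\in U_i}(t_u-t_u^2)\le|U_i|/4 .$$

Hence $\|q^*\|_2\le N/2$. This also holds when $U_i=\emptyset$, since then $q^*=0$.

Put $\delta=\bar q-q^*$, so that the excess loss is $r=\delta^\top A\delta$. Write the private objective as $\bar l(q)=q^\top M'q-(h+z)^\top q$. Subtracting the true loss at $q^*$ and at $\bar q$ gives the identity

$$r+\big[\bar l(q^*)-\bar l(\bar q)\big]=z^\top\delta+q^{*\top}(M'-A)q^*-\bar q^\top(M'-A)\bar q. \tag{6}$$

The bracket is nonnegative because $q^*$ is feasible. Since $b$ is centered,

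$$\mathbb E\,b^\top\delta=\mathbb E\,b^\top\bar q\le N\big(\mathbb E\|b\|_2^2\big)^{1/2}=\sqrt{2d}\,Ns_1 .$$

**Strategies 1–3.** Here $z=b$. For a symmetric matrix $Y$, let $\kappa(Y)=\max\{0,-\lambda_{\min}(Y)\}$, and write $\kappa=\kappa(Z)$. Since $A+Z\succeq(\xi-\kappa)I_d$, truncation raises each eigenvalue by at most $\kappa$. Therefore

$$-\kappa I_d\preceq M'-A\preceq Z+\kappa I_d. \tag{7}$$

Eq. (6) now gives

$$r\le b^\top\delta+q^{*\top}Zq^*+\tfrac54N^2\kappa,$$

and the middle term has mean zero. The matrix $S=(B+B^\top)/2$ has the same law as $-S$, so its negative eigenvalues contribute half of $\mathbb E\|S\|_F^2\le2d^2s_2^2$. Thus $\mathbb E\kappa(S)\le ds_2$, and

$$\mathbb E\kappa\le\mathbb E\kappa(S)+\lambda\,\mathbb E\max\{0,-\eta\}\le ds_2+\lambda s_3/2 .$$

As $\lambda N^2=1$, Eq. (4) follows.

**Strategy 4.** Here $M'=A=G_U+\lambda nI_d$ and $z=b+2v$, where $v=\sum_{u\in U_i}(\theta_{ui}-1)p_u$. By optimality of $\bar q$, the bracket in Eq. (6) is $\nabla\bar l(\bar q)^\top(q^*-\bar q)+r\ge r$. Hence

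$$2r\le b^\top\delta+2v^\top\delta\le b^\top\delta+r+v^\top A^{-1}v .$$

We have $(w_u-1)\|p_u\|_2\le\Phi s_1/2$, because $\varepsilon_u=2\|p_u\|_1/s_1$. Independence and Cauchy–Schwarz give

$$\mathbb E\,v^\top A^{-1}v=\sum_{u\in U_i}(w_u-1)\,p_u^\top A^{-1}p_u\le\frac{\Phi s_1}2\sum_{u\in U}\|A^{-1}p_u\|_2\le\frac{\Phi s_1}2\sqrt{n\operatorname{tr}(A^{-2}G_U)} .$$

Each eigenvalue of $A^{-2}G_U$ has the form $g/(g+\lambda n)^2\le1/(4\lambda n)$ with $g\ge0$. The last expression is therefore at most $\Phi\sqrt d\,Ns_1/4$, and Eq. (5) follows. ∎

## B. Proof of Corollary 1

*Proof:* In the first two cases, the last condition gives $\frac58s_3\le\sqrt{2d}\,Ns_1$. Since $\frac54\le\sqrt2$, Eq. (4) yields

$$R_k\le2\sqrt{2d}\,Ns_1+\sqrt2\,dN^2s_2 .$$

For $k=2,3$ this is at most $\gamma_k$ because $c\le1$. For $k=1$ it is at most $\gamma_1$ because

$$c(d+1)^2-(cd+1)^2=(1-c)(cd^2-1)\ge0 .$$

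The third case is immediate from Eq. (5). For its last claim, Eq. (3) gives $w_u\varepsilon_u\le\ln\big(1+w_u(e^\varepsilon-1)\big)\le\ln286<4\sqrt2$. ∎

## C. Proof of Proposition 1

*Proof:* Fix $\varepsilon>0$. All four instances have $d=1$ and $U_i=U$, and they work with or without truncation. In dimension one, $\mathcal M_2=\mathcal M_3$ and $\gamma_2=\gamma_3$. We use the fact that

$$h+b>\max\{0,2M'N\}\quad\Longrightarrow\quad\bar q=N, \tag{8}$$

which follows from $\bar l(q)-\bar l(N)=(N-q)\big(h+b-M'(N+q)\big)$.

**The choice of loss ($k=1$).** Take $\lambda=\alpha_0=1$ and $n$ users with $p_u=1$. Then $L=n(2q^2-2q+1)$ and $L^O=n(4q^2-2q+1)$. The noise scales do not depend on $n$. With $\xi$ fixed, $\bar q\to1/4$ in probability as $n\to\infty$. The excess risk in $L$ is $2n\,\mathbb E(\bar q-1/2)^2\sim n/8$, whereas $\gamma_1$ is constant.

**Regularizer noise ($k=2,3$).** Keep the same users, $\lambda=1$ and a fixed $\xi$. For large $n$, take $\alpha_0=1/2$, $\beta_3=1/(2n\varepsilon)$ and $\beta_1=\beta_2$. Then $A=h=2n$ and $s_3=n$, while $s_1$, $s_2$ and $\gamma_2$ stay bounded. The event

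$$\eta\le-2n,\qquad|B|\le n/4,\qquad|b|\le n/4$$

has probability tending to $e^{-2}/2$. On it, $M'\le n/4$ for large $n$, so Eq. (8) gives $\bar q=1$ and excess loss $n/2$. The excess risk is therefore unbounded.

**The power of $c$ ($k=2,3$).** These two bounds also fail with a fixed budget split. Take $c=N=t\ge2$, one user with $p_u=t$, $\alpha_0=1/2$ and $\beta_1=\beta_2=\beta_3=1/3$. Then $A=t^2+t^{-2}$ and $h=2t$. The event

$$B\le-3t^2,\qquad|b|\le t,\qquad|\eta|\le1$$

has a positive probability that does not depend on $t$. On it, $M'\le t^{-2}$, so Eq. (8) gives $\bar q=t$. The excess loss is then at least $L(t)-L(0)\ge(t^2-1)^2-1$. The excess risk is thus $\Omega(t^4)$, whereas $\gamma_2=O(t^3)$.

**Sampling ($k=4$).** Take $c=N=t>1$, one user with profile $t$, and $n-1$ users with profile $1/t$. The first user has $\varepsilon_u=\varepsilon$ and hence weight $1$. The others have $\varepsilon_u=\varepsilon/t^2$. Their largest admissible weight $w$ attains equality in Eq. (3). Since the weight $t^2$ is admissible, $w\ge t^2$, and so

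$$\frac w{t^2}=\frac{\ln\big(1+w(e^\varepsilon-1)\big)}{\varepsilon}\longrightarrow\infty\qquad(t\to\infty).$$

Fix $t$ and let $n\to\infty$. Then $A\sim2n/t^2$. By the central limit theorem, the error $z$ in the linear coefficient satisfies $z/\sqrt n\Rightarrow\mathcal N\big(0,4(w-1)/t^2\big)$. With probability tending to one, the unconstrained minimizer $q^*+z/(2A)$ is feasible, and then $r=z^2/(4A)$. Thus $r\Rightarrow\frac{w-1}2\chi_1^2$, and Fatou's lemma gives

$$\liminf_{n\to\infty}R_4\ge\frac{w-1}2=\frac{\Phi Ns_1}4 .$$

For large $t$ this exceeds $\gamma_4=4\sqrt2\,t^2/\varepsilon$. Since $\Phi\to\infty$, the coefficient $1/4$ in Eq. (5) is also optimal. ∎

**Joint release.** To justify the remark in Section 4.1, take $d=\lambda=\alpha_0=1$, one user and one item, with both input profiles equal to $1$. Let $y\in\{0,1\}$ record their interaction. The item update and the user update output independent copies of $(2y+b)/4$ clipped to $[-1,1]$, where $b\sim\mathrm{Lap}(2/\varepsilon)$. Both outputs are at least $1/2$ with probability $1/4$ when $y=1$, and with probability $e^{-2\varepsilon}/4$ when $y=0$. The pair is therefore not $\varepsilon$-DP.
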